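# On Quasi-Polynomial Sized Near-Optimal Policies for MDPs with a Bounded Number of Controlled Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Succinctly represented Markov Decision Processes (MDPs) are not believed to have small policies in general, even if only near-optimality is required. In many domains, however, the agent influences only a few state variables. The other variables affect both the rewards and the effects of the actions, but evolve on their own. In this paper, such MDPs are analyzed for a finite horizon, bounded rewards, and transitions that can be sampled. It is shown that, if the number of controlled variables is constant, some circuit represents a policy that is within an additive error $\varepsilon$ of the optimum from every state. The size of this circuit is polynomial in that of the MDP and quasi-polynomial in the horizon, the number of actions, and $1/\varepsilon$, and a randomized algorithm finds it within the same bound. The result needs no complexity assumption, and no discounting, mixing, or convexity. With a logarithmic number of controlled variables, policies of quasi-polynomial size do not always exist, unless PSPACE has circuits of quasi-polynomial size.

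## 1. Introduction

A Markov Decision Process (MDP) describes an agent whose actions have random outcomes (Puterman, 1994). When states are assignments to a set of variables, a short description specifies an exponential number of them, and a policy cannot be stored as a table. Liberatore (2004) asked whether it can be stored as a small circuit. He proved that optimal policies of polynomial size do not always exist, unless the polynomial hierarchy collapses. Allender, Arora, Kearns, Moore, and Russell (2002) proved a similar result for approximately optimal policies. Among the problems left open by Liberatore is the effect of restrictions on the MDP.

The restriction studied in this paper is on how much of the state the agent can change. As an example, the operator of a power plant decides every hour whether to start it, run it, or shut it down. Profits and switching costs depend on prices, weather, and demand, which may take thousands of variables to describe. The operator does not influence these variables, which are called *exogenous* (Dietterich, Trimponias, & Chen, 2018). The only *controlled* variables are those giving the mode of the plant. Optimal switching problems (Carmona & Ludkovski, 2008) and the management of a small inventory have the same form.

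The exogenous variables cannot be ignored, since the best action depends on all of them. Sampling their future and planning against the sample is not correct either, as the resulting plan uses information the agent does not have. The value of a state is still given by $T$ alternations of maximization and expectation, where $T$ is the horizon. Estimating it by nested sampling takes time exponential in $T$ (Kearns, Mansour, & Ng, 2002).

The main result of this paper is that this exponential dependence can be removed. Assume that transitions can be sampled, that rewards are in $[-1,1]$, and that the controlled variables have $m$ joint values. Then an MDP $\mathcal M$ with action set $\mathcal A$ has an $\varepsilon$-optimal policy of size

$$\mathrm{poly}(\|\mathcal M\|)\cdot 2^{(\log N)^{O(m)}},\qquad N=\max\{4,T,m,|\mathcal A|,1/\varepsilon\}.$$

This bound is quasi-polynomial for every fixed $m$. The agent may change the controlled variables at every step, and the exogenous variables may perform an arbitrary randomized computation. To the best of our knowledge, no bound subexponential in $T$ was known for this class.

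The proof is by induction on $m$, and counts how deeply expectations are nested (Section 3). A trajectory of the controlled variables is fixed as a guide. An agent that stays off the guide has only $m-1$ values available, and this allows improving on the guide (Section 4). The smaller problems may end at a time that depends on the actions, and therefore require guides that are rarely interrupted (Section 5). Such guides yield a crude upper bound on the value, which is then tightened at a geometric rate (Section 6). The result on policies follows (Section 7). It is then shown that, under standard assumptions, neither the bound on $m$ nor the approximation can be dropped (Section 8). Related work is discussed in Section 9.

## 2. MDPs with Exogenous Variables

The set $\{1,\ldots,m\}$ is denoted by $[m]$, and the size of the description of $\mathcal M$ by $\|\mathcal M\|$.

**Definition 1** *A succinct MDP with $m$ controlled states is a tuple $\mathcal M=\langle\mathcal X,m,\mathcal A,\varphi,\psi,r\rangle$, where $\mathcal X$ is a set of Boolean variables, $\mathcal A$ is a set of actions, and $\varphi$, $\psi$, $r$ are circuits. A state is a pair $(x,i)$, where $x$ is an assignment to $\mathcal X$ and $i\in[m]$. Executing $a$ in $(x,i)$ gives the reward $r(x,i,a)\in[-1,1]$ and leads to the state*

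$$(\varphi(x,w),\ \psi(x,i,a,w)),$$

*where the noise $w$ is a uniformly random bit string, drawn anew at each step.*

An MDP with $k$ controlled Boolean variables has $m=2^k$. The only structural assumption is that $\varphi$ reads neither $i$ nor $a$.

A bounded-action MDP in the sense of Liberatore (2004) can be put in this form whenever the distribution of the next $x$ depends only on the current $x$. One first draws the next $x$, and then the next $i$ from its conditional distribution. Rounding the probabilities changes the expected rewards by an exponentially small amount.

**Definition 2** *A succinct policy is a circuit that maps a state and a number $t\le T$ of remaining steps to an action. It is $\varepsilon$-optimal if, for every state and every $t\le T$, its expected total reward is within $\varepsilon$ of the maximum over all policies.*

The maximum includes history-dependent policies of any size. The error $\varepsilon$ refers to the total reward, not to the reward per step.

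## 3. Trees, Upper Solutions, and Rounds

From now on, $N$ is the least power of two that is at least $T$, $m$, $|\mathcal A|$, $1/\varepsilon$, and a sufficiently large absolute constant. We set $\ell=\log_2N$. These two numbers remain fixed during the induction. All constants hidden by the $O$ notation are absolute.

A *node* is a sequence $y=(w_1,\ldots,w_t)$ of noise values, of length $|y|=t\le T$. Its children are the nodes $yw$. The path taken in this tree does not depend on the agent, who only chooses which position to occupy along it.

**Definition 3** *A tree problem of width $m$ consists of a finite set of actions and two functions $f(y,i,a,w)\in[m]\cup\{\bot\}$ and $r(y,i,a,w)\in[-1,1]$, defined for $|y|<T$ and $i\in[m]$. They give the next position and the reward when $a$ is executed in position $i$ at node $y$ and the noise is $w$. The play ends at $\bot$, and $f=\bot$ whenever $|y|=T-1$. The problem is closed if $f=\bot$ only in this case.*

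The arguments of $f$ and $r$ are omitted when they are $(y,i,a,w)$. Every function of a node and a position is taken to be zero at $\bot$. A policy $\pi$ for a tree problem maps pairs $(y,i)$ to actions, and $V^\pi$ denotes its value function. The optimal value function $V$ is the solution of $V=BV$, where

$$(BU)(y,i)=\max_a\ \mathbb E_w[\,r+U(yw,f)\,].$$

A function $U$ is an *upper solution* if $U\ge BU$. By backward induction, this implies $U\ge V$. Small violations can be repaired:

$$\text{if } U\ge BU-\eta,\text{ then } U(y,i)+\eta\,(T-|y|)\text{ is an upper solution.}\tag{1}$$

The algorithm is described as if it worked on all nodes at the same time.

**Definition 4** *A scheme is a sequence of rounds, each attaching some entries to every node $y$. An entry is an estimate, within $N^{-c}$, of the expectation of a quantity over a random complete path through $y$. This quantity is bounded by $N^c$, and is calculated from the problem and the entries of earlier rounds along that path. Here, $c$ is an absolute constant. A function is available if its value at a node can be calculated from the problem and the entries on the path from the root to that node.*

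A function of $y$ and $w$ is regarded as a function of the node $yw$. The calculations used below are arithmetic operations, comparisons, and the execution of a policy along a given path. They take time polynomial in $N$ and in the numbers of entries and actions. All claims about schemes hold for every choice of estimates within the tolerance.

Two conventions are needed. First, a scheme can be run on all subtrees in parallel. This leaves the number of rounds unchanged and multiplies the number of entries per node by at most $T$, one copy for each ancestor.

Second, each noise value carries independent *coins* $\xi_1,\xi_2,\ldots$ besides the noise of the MDP. Each coin is uniform over the multiples of $1/(2N)$ in $[0,1)$. Entries of round $j$ depend on a node only through the noise of the MDP and the coins $\xi_1,\ldots,\xi_j$. After each round there is therefore a *fresh* coin, on which nothing constructed so far depends.

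The cost of a scheme is governed by its number of rounds, rather than by the size of the tree.

**Theorem 1** *Consider a scheme with $d$ rounds, and let $q\ge N$ bound the number of entries per node and the number of actions. A randomized algorithm making $(qd)^{O(d)}$ operations and evaluations of the problem outputs, with probability at least $2/3$, the entries at the root in a valid execution of the scheme.*

*Proof.* For each round $j$ and each node $y$, restricted to the coins allowed in round $j$, fix a list of $n$ independent random complete paths through $y$. The algorithm sets each entry to the average over this list, rounded to a suitable precision. The earlier entries on these paths are obtained recursively. Lists and entries are generated when first needed, and then stored. The number of pairs $(j,y)$ that are visited is at most $M=(n(T+1)+1)^d$.

For the analysis, define *corrected* entries at all nodes, round by round. A corrected entry is the average calculated from the earlier corrected entries, if this is within the tolerance of the true expectation. Otherwise it is replaced by that expectation. The corrected entries form a valid execution.

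The nodes visited in round $j$ depend only on the lists of later rounds. Conditionally on the lists of all other rounds, Hoeffding's inequality bounds the probability that a given entry is replaced by $2\exp(-n/(8N^{4c}))$. If no visited entry is replaced, the algorithm outputs the corrected entries. The probability of failure is thus at most $2qM\exp(-n/(8N^{4c}))$. This is less than $1/3$ when $n=(qd)^{c'}$ for a large enough constant $c'$. □

To *solve* a tree problem is to make available a function $\hat V$ with $|\hat V-V|\le N^{-20}$ everywhere. Let $d_m$ be the number of rounds of the scheme for width $m$ that is built below. Clearly, $d_0=0$.

Once a problem is solved, one more round estimates $\mathbb E_w[r+\hat V(yw,f)]$ within $N^{-20}$ for every action. The policy that maximizes this estimate is called *greedy*. It loses at most $4N^{-20}$ per step, and thus at most $4N^{-19}$ overall.

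In Sections 4–6, a scheme for width $m-1$ is assumed to be given, and the problems under consideration have width $m$.

## 4. Improving on a Guide

**Definition 5** *A guide is a pair of available functions giving a position $J(y)\in[m]$ and an action $b(y)$ for every node with $|y|<T$. An edge $(y,yw)$ with $|yw|<T$ is a break if $f(y,J(y),b(y),w)\ne J(yw)$. An edge is a cut if $f=\bot$ on it for all positions and actions. The guide is regular if every break is a cut.*

An agent can follow a regular guide until the first cut. Let $v(y)$ be the expected reward of doing so from $(y,J(y))$. The nodes from $y$ up to and including the first endpoint of that cut form the (random) *segment* of $y$.

Every policy started on the guide can be decomposed into excursions. An *excursion* from $y$ is a way of playing from $(y,J(y))$ for at least one step, until the play either ends or *returns* to the guide. A return occurs at the first later node $z$ where the position is $J(z)$. The *gain* of the excursion is

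$$\mathbb E[\,\text{rewards collected}+\mathbf 1_{\text{return}}\,v(z)\,]-v(y).$$

Gains are at most $2T$. If the excursion returns at $z$, it *covers* the nodes from $y$ up to but excluding $z$. If it does not return, it covers the whole segment of $y$.

Taking every excursion of positive gain is a bad strategy, because a long excursion may cover the starting points of many better ones. Nodes are therefore given prices $\lambda(y)\ge0$. The *price* of an excursion is the expected sum of the prices of the nodes it covers. Its *surplus* is its gain minus its price. The next proof shows that adequate prices are found by a logarithmic number of doublings. Let

$$\delta=N^{-12},\qquad K=13\ell+2,\qquad\text{so that } 2^K\delta=4N>2T.$$

**Theorem 2** *Given a regular guide, $O(\ell)(d_{m-1}+1)$ rounds make available policies $\pi_0,\ldots,\pi_{K-1}$ and an upper solution $U$ such that:*

1. *for every $y$, it holds $U(y,J(y))-v(y)\le\sum_{k<K}\big(V^{\pi_k}(y,J(y))-v(y)\big)+N^{-10}$;*
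2. *if all rewards are nonnegative, then $U\le KV+N^{-10}$ everywhere.*

*Proof.* Let us first show how to find good excursions for given available prices in $[0,4N]$. Let $u(y)$ be the expected sum of the prices in the segment of $y$, and let $h=v+u$. An excursion from $y$ has price $u(y)-\mathbb E[\mathbf 1_{\text{return}}\,u(z)]$. Its surplus is therefore

$$\mathbb E[\,\text{rewards collected}+\mathbf 1_{\text{return}}\,h(z)\,]-h(y).$$

Consider the problem whose positions at $y$ are $[m]\setminus\{J(y)\}$, and in which a move to $J(yw)$ ends the play with the additional reward $h(yw)$. After renaming its positions, it has width $m-1$. Let $H(y,i)$ be its optimal value for $i\ne J(y)$, and let $H(y,J(y))=h(y)$. Then $BH=H$ off the guide, and the largest surplus of an excursion from $y$ is

$$s(y)=(BH)(y,J(y))-h(y).$$

One round estimates $h$ within $N^{-16}$. Using this estimate changes the value of each policy of the smaller problem by at most $N^{-16}$, since $h$ is collected at most once. The rewards of the smaller problem are bounded by $N^3$. We divide them by $N^3$, solve the problem, and take its greedy policy. One more round selects the first action of the excursion. All errors are $O(N^{-16})$. As a result, $d_{m-1}+O(1)$ rounds give estimates $\hat H$ and $\hat s$ within $\delta$ of $H$ and $s$, and for each $y$ an excursion of surplus at least $s(y)-\delta$.

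The prices are set in $K$ stages. Initially, $A_0$ contains all nodes, and all prices are $\delta$. At stage $k=0,\ldots,K-1$, the nodes of $A_k$ have price $2^k\delta$. The procedure above is run, and the price is doubled on

$$A_{k+1}=\{y\in A_k\mid \hat s(y)\ge2\delta\}.$$

The excursions found at stage $k$ for the nodes of $A_{k+1}$ have nonnegative surplus.

The policy $\pi_k$ follows the guide, but starts the excursion of stage $k$ whenever it is on the guide at a node of $A_{k+1}$. By telescoping, $V^{\pi_k}(y,J(y))-v(y)$ is the expected sum of the gains of the excursions it starts. This is at least the expected sum of their prices at stage $k$.

Every node of $A_{k+1}$ in the segment of $y$ is covered by one of these excursions. Indeed, at such a node either an excursion starts, or one is in progress, or one has already ended the play. Therefore,

$$V^{\pi_k}(y,J(y))-v(y)\ \ge\ 2^k\delta\cdot\mathbb E[\,\text{number of nodes of }A_{k+1}\text{ in the segment of }y\,].$$

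The final price of a node $z$ is $\delta+\sum_{k<K}2^k\delta\,\mathbf 1[z\in A_{k+1}]$. Summing over $k$, the final prices satisfy

$$u(y)\le\delta T+\sum_{k<K}\big(V^{\pi_k}(y,J(y))-v(y)\big).\tag{2}$$

For the final prices, $s(y)\le3\delta$ at every node. If $y\in A_k\setminus A_{k+1}$, this was true at stage $k$, and prices have only increased since then. If $y\in A_K$, the price of $y$ alone exceeds every gain.

Run the procedure once more with the final prices. Since $BH\le H+3\delta$, we have $B\hat H\le\hat H+5\delta$. By (1), $U=\hat H+5\delta(T-|y|)$ is an upper solution. Moreover, $U\le H+6\delta T$. The first claim follows from (2) and $7\delta T\le N^{-10}$.

If rewards are nonnegative, then $v\ge0$, and (2) gives $h(y)\le KV(y,J(y))+\delta T$. Off the guide, $H$ is the largest expected sum of the rewards and of the value of $h$ at the return. Replacing $h(z)$ with $V(z,J(z))$ in this definition gives $V$. Since the rewards are nonnegative, $H\le KV+\delta T$ everywhere, and the second claim follows. □

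In a closed problem, the trajectory of every policy is a regular guide. The improvement can then be repeated.

**Theorem 3** *For a closed problem, $O(\ell^3)(d_{m-1}+1)$ rounds make available a function that is within $N^{-8}$ of $V$ everywhere.*

*Proof.* The following is done in parallel for every pair $(y_0,i_0)$, on the subtree of $y_0$. Take the trajectory of an arbitrary policy from $(y_0,i_0)$ as the guide, and let $g=V(y_0,i_0)-v(y_0)\le2T$. Apply Theorem 2. Since $U\ge V$, some $\pi_k$ improves on $v(y_0)$ by at least $(g-N^{-10})/K$.

Estimate the values of all $\pi_k$ at $(y_0,i_0)$ within $N^{-10}$, and take the trajectory of the policy with the best estimate as the new guide. The new gap is at most $(1-1/K)g+3N^{-10}$. After $O(K\ell)$ repetitions, it is at most $4KN^{-10}$. A last round estimates $v(y_0)$. □

This theorem does not complete the induction, because the problem of width $m-1$ used in Theorem 2 is not closed. If the trajectory of a policy ends early, it no longer occupies a position, and the width is not reduced after that point. The next two sections deal with this difficulty.

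## 5. Guides with Few Breaks

In a problem that is not closed, breaks may be unavoidable. However, a single guide can be chosen so that no policy meets many breaks, in expectation, before its own play ends.

The idea is to minimize the number of times the guide has to be relocated, which is a closed problem. If a policy could outlast many relocations, the guide would do better by jumping to that policy, following it, and jumping back. The next theorem gives this argument in a local form. Let $\chi=\chi(y,w)$ be 1 if $(y,yw)$ is a break, and 0 otherwise.

**Theorem 4** *For every problem, $O(\ell^3)(d_{m-1}+1)$ rounds make available a guide and a function $\Phi$ with values in $[0,5]$ such that, for all $y$, $i$, and $a$,*

$$\Phi(y,i)\ \ge\ \mathbb E_w\big[\,\mathbf 1_{f\ne\bot}\,(\chi+\Phi(yw,f))\,\big].\tag{3}$$

*Proof.* Define a closed problem whose actions are the pairs $(j,a)$ with $j\in[m]$. In position $i$, this action jumps to $j$ at cost $\mathbf 1[j\ne i]$, and then executes $a$. If the original problem would reach $\bot$ before the last step, a further cost of 1 is paid and the play continues in position 1. Let $\tau(y,i)$ be the least expected total cost. Since jumps are always allowed, $|\tau(y,i)-\tau(y,j)|\le1$.

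Theorem 3, applied to the halved and negated costs, gives $\tau$ within $2N^{-8}$. Run the greedy policy from position 1 at the root. Let $I(y)$ be its position on arrival at $y$, and let $(J(y),b(y))$ be its action there. This defines the guide. Each of these actions is optimal within $\eta=N^{-7}$.

Let $\Gamma(y)=\tau(y,I(y))-\mathbf 1[J(y)\ne I(y)]$, and assume $|y|<T-1$. A break on $(y,yw)$ requires either a restart on this edge or a jump at $yw$, and each of them costs 1. Therefore,

$$\Gamma(y)\ge\mathbb E_w[\chi+\Gamma(yw)]-\eta.$$

Now fix $i$ and $a$. Let $f'=f$ if $f\ne\bot$, and $f'=1$ otherwise. Since $(i,a)$ is an action of the closed problem,

$$\tau(y,i)\le\mathbb E_w[\mathbf 1_{f=\bot}+\tau(yw,f')].$$

The function $\Phi_0(y,i)=\Gamma(y)-\tau(y,i)+3$ has values in $[1,4]$. Subtracting the second inequality from the first gives

$$\Phi_0(y,i)\ \ge\ \mathbb E_w[\chi+\Phi_0(yw,f')-\mathbf 1_{f=\bot}]-\eta\ \ge\ \mathbb E_w[\mathbf 1_{f\ne\bot}(\chi+\Phi_0(yw,f))]-\eta,$$

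where the last step uses $\Phi_0\ge1$. For $|y|=T-1$ the resulting inequality is trivial, since $f=\bot$.

The estimate of $\tau$ gives an available $\hat\Phi_0$ within $\eta$ of $\Phi_0$. It satisfies the same inequality with $3\eta$ in place of $\eta$. As in (1), the function $\Phi=\hat\Phi_0+3\eta(T-|y|)$ satisfies (3). Its values are in $[0,5]$. □

## 6. Tightening an Upper Solution

A *goal problem* is a tree problem whose rewards are 0 or 1, and in which a reward of 1 is only given on a move to $\bot$. Its optimal value function is denoted by $S$, and gives the largest probability of success. The previous two sections provide an upper solution that is bounded away from 1 wherever success is very unlikely.

**Theorem 5** *For a goal problem, $O(\ell^3)(d_{m-1}+1)$ rounds make available an upper solution $Z$ with values in $[0,1]$ such that $Z\le K^{20}S+1/3$.*

*Proof.* Take the guide and the function $\Phi$ of Theorem 4. We define functions $S_0,\ldots,S_{20}$ with values in $[0,1]$, starting from $S_0=0$. Informally, $S_n$ bounds the probability of succeeding no later than the $n$-th break.

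Let $P_n$ be the problem obtained by turning every break into a cut, with reward $r+S_{n-1}(yw,f)$ on that edge. Its rewards are in $[0,1]$, and the guide is regular for it. Let $U_n$ be the upper solution given by Theorem 2, and let $S_n=\min(1,U_n)$. In $P_n$, rewards are only given when the play ends, so $S_n$ is an upper solution of $P_n$ as well. In terms of the original problem, this means that for every action

$$S_n(y,i)\ge\mathbb E_w[\,r+S_{n-\chi}(yw,f)\,].\tag{4}$$

Assume that $S_{n-1}\le K^{n-1}S+\zeta$, with $\zeta\ge0$. Then $K^{n-1}S+\zeta$ is an upper solution of $P_n$, and thus bounds its value. The second claim of Theorem 2 gives $S_n\le K^nS+K\zeta+N^{-10}$. By induction, and because $N$ is large,

$$S_{20}\le K^{20}S+20K^{19}N^{-10}\le K^{20}S+1/12.$$

Define

$$Z=\min\Big\{1,\ \min_{0\le k<20}\Big(S_{20-k}+\frac{k+\Phi}{20}\Big)\Big\}.$$

The choice $k=0$ shows that $Z\le K^{20}S+1/12+5/20=K^{20}S+1/3$.

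It remains to prove that $Z\ge BZ$. This is clear where $Z=1$, because $r+Z(yw,f)\le1$. Elsewhere, let $k$ attain the inner minimum at $(y,i)$. Whenever $f\ne\bot$, it holds

$$Z(yw,f)\le S_{20-k-\chi}(yw,f)+\frac{k+\chi+\Phi(yw,f)}{20}.$$

This follows from the definition of $Z$ if $k+\chi<20$, and from $Z\le1$ if $k+\chi=20$. Adding $r$, taking expectations, and applying (3) and (4), we obtain

$$\mathbb E_w[r+Z(yw,f)]\le S_{20-k}(y,i)+\frac{k+\Phi(y,i)}{20}=Z(y,i).\qquad\square$$

This weak approximation is enough to solve arbitrary problems. The slack of an action in an upper solution is read as a risk of failure. Where the agent has a fair chance of ending the play without failing, the upper solution is already more accurate than its known error bound. Where it has not, Theorem 5 allows lowering the upper solution.

**Theorem 6** *Every tree problem of width $m$ can be solved in $d_m=O(\ell^{24})(d_{m-1}+1)$ rounds.*

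*Proof.* Let $\theta=1/(18K^{20})$. Assume that an upper solution $U$ with $U-V\le e$ is available, where $e\ge N^{-20}$. Initially, $U(y,i)=T-|y|$ and $e=2T$. We construct an upper solution $U'\le U$ with $U'-V\le(1-\theta/2)e$.

The slack of an action is

$$\sigma(y,i,a)=U(y,i)-\mathbb E_w[r+U(yw,f)]\ge0.$$

The error $D=U-V$ has values in $[0,e]$ and satisfies

$$D(y,i)=\min_a\big(\sigma(y,i,a)+\mathbb E_w\,D(yw,f)\big).$$

One round, followed by rounding down, gives a nonnegative multiple $\hat\sigma$ of $\theta e/(2N)$ with $\sigma-\theta e/N\le\hat\sigma\le\sigma$. Let $\kappa=\min(1,\hat\sigma/(\theta e))$, and let $\xi$ be a fresh coin. Consider the following goal problem:

- if $\xi<\kappa(y,i,a)$, the play ends with reward 0;
- otherwise the position becomes $f$, and the reward is 1 exactly when $f=\bot$.

Since the coin is fresh, the value of this problem satisfies

$$S(y,i)=\max_a\ (1-\kappa)\,\mathbb E_w[\mathbf 1_{f=\bot}+S(yw,f)].$$

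We first prove by backward induction that

$$D(y,i)\le(1+\theta)\,e\,(1-S(y,i))+\theta e\,(T-|y|)/N.\tag{5}$$

Let $a$ attain the maximum defining $S(y,i)$. Both $e$ and $\sigma+\mathbb E_wD(yw,f)$ are upper bounds on $D(y,i)$. Average them with weights $\kappa$ and $1-\kappa$. Since $(1-\kappa)\hat\sigma\le\kappa\theta e$, the result is

$$D(y,i)\le\kappa(1+\theta)e+\theta e/N+(1-\kappa)\,\mathbb E_wD(yw,f).$$

Moreover,

$$1-S(y,i)=\kappa+(1-\kappa)\,\mathbb E_w[\mathbf 1_{f\ne\bot}(1-S(yw,f))].$$

These two relations, together with the induction hypothesis and $D=0$ at $\bot$, give (5).

Let $Z$ be given by Theorem 5 for the goal problem. Define $L=\theta e(1-Z)$ on the positions in $[m]$, with $L=0$ at $\bot$, and let $U'=U-L$. Since $Z$ is an upper solution with values in $[0,1]$, every action satisfies

$$L(y,i)\le\theta e\kappa+\mathbb E_w[\mathbf 1_{\xi\ge\kappa}\,L(yw,f)]\le\sigma(y,i,a)+\mathbb E_w\,L(yw,f).$$

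This is exactly the condition for $U'$ to be an upper solution of the original problem.

The new error at $(y,i)$ is bounded by distinguishing two cases.

1. If $S(y,i)\ge3\theta$, then (5) gives $U'-V\le D\le((1+\theta)(1-3\theta)+\theta)e\le(1-\theta)e$.
2. If $S(y,i)<3\theta$, then $Z\le1/6+1/3=1/2$. Therefore $L\ge\theta e/2$, and $U'-V\le(1-\theta/2)e$.

After $O(\ell/\theta)=O(\ell^{21})$ repetitions, the error is at most $N^{-20}$. Each repetition takes $O(\ell^3)(d_{m-1}+1)$ rounds. □

## 7. Quasi-Polynomially Sized Policies

The induction is now complete, and the result on MDPs can be derived.

**Theorem 7** *Let $\mathcal M$ be a succinct MDP with $m$ controlled states, $T$ a horizon, and $\varepsilon>0$. Let $N=\max\{4,T,m,|\mathcal A|,1/\varepsilon\}$.*

1. *Given a state and a number $t\le T$ of remaining steps, the optimal values of the state and of all actions in it can be estimated within $\varepsilon$, with probability at least $2/3$, from $2^{(\log N)^{O(m)}}$ evaluations of $\varphi$, $\psi$, and $r$. This number does not depend on the number of exogenous variables.*
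2. *The MDP has an $\varepsilon$-optimal succinct policy of size $\mathrm{poly}(\|\mathcal M\|)\cdot2^{(\log N)^{O(m)}}$. A randomized algorithm outputs such a policy, with probability at least $2/3$, in time bounded in the same way.*

*Proof.* Enlarging $N$ as in Section 3 only affects the hidden constants. Fix a state $(x,i)$ and a number of remaining steps. Each node $y$ determines an assignment $x(y)$, obtained by iterating $\varphi$ from $x$. The functions $\psi(x(y),i,a,w)$ and $r(x(y),i,a)$ define a tree problem of width $m$, in which the play ends at the last step. Its values satisfy the same recursion as the optimal values of the MDP, and therefore coincide with them.

By Theorem 6, it holds $d_m\le\ell^{25m}$. Each level of the induction multiplies the number of actions by at most $m$, in Theorem 4. It also uses $N^{O(1)}$ copies of the scheme for the smaller width at each node. The numbers of actions and of entries per node are thus $N^{O(m)}$. One more round gives the values of the actions within $2N^{-20}\le\varepsilon/(2T)$. The first claim follows from Theorem 1.

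For the second claim, repeat the algorithm $O(|\mathcal X|+\log N)$ times and take the median of the estimates for each action. The probability of failure on a given input becomes smaller than $1/(3mT2^{|\mathcal X|})$. With probability at least $2/3$, a single choice of the random bits is then correct for all states and all numbers of remaining steps, as in the argument of Adleman (1978).

Fix these bits, and convert the algorithm into a circuit that outputs the action with the largest estimate. Each action it selects loses at most $\varepsilon/T$ with respect to an optimal one. The policy is therefore $\varepsilon$-optimal. □

The same construction gives a circuit of the same size that approximates the optimal value function within $\varepsilon$ in every state.

**Corollary 1** *Assume that $T$, $|\mathcal A|$, and $1/\varepsilon$ are polynomial in $n=\|\mathcal M\|$. If the number of controlled variables is constant, there is an $\varepsilon$-optimal succinct policy of size $2^{(\log n)^{O(1)}}$. If $m=o(\log n/\log\log n)$, there is one of size $2^{n^{o(1)}}$.*

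## 8. Many Controlled States

One might hope for a bound that is also quasi-polynomial in $m$. Such a bound is unlikely to hold, because the interactive proof for PSPACE is itself an MDP with a small controlled part.

**Theorem 8** *There are a PSPACE-complete language and succinct MDPs $\mathcal M_n$ with $O(\log n)$ controlled variables, whose size, horizon, and number of actions are polynomial in $n$, with the following property. If $\mathcal M_n$ has a $1/3$-optimal succinct policy of size $s$, then the inputs of length $n$ of the language are decided by a circuit of size $s\cdot\mathrm{poly}(n)$.*

*Proof.* The language is that of true quantified CNF formulae in which each variable occurs at most three times. It is PSPACE-complete, since the occurrences of a variable can be replaced by innermost existential copies, tied to the variable by a cycle of implications.

For these formulae, Shen's (1992) version of Shamir's (1992) protocol has $R=O(n^2)$ rounds and works over any finite field $\mathbb F$. The verifier holds a point of $\mathbb F^n$ and a claimed value. In each round, the prover sends a univariate polynomial $p$ of degree at most three. The verifier checks $p$ against the claimed value and the point, replaces one coordinate of the point with a random $\rho\in\mathbb F$, and takes $p(\rho)$ as the new claimed value. At the end, it checks the claimed value directly. A true formula is accepted with probability 1 for some prover, and a false one with probability at most $3R/|\mathbb F|$ for every prover.

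Take a field of characteristic two with $9R\le|\mathbb F|<18R$. The exogenous variables of $\mathcal M_n$ hold the formula, the round number, and the point. None of them depends on the prover. The controlled variables hold the claimed value and a bit recording a failed check. The actions are the $|\mathbb F|^4$ polynomials, and the only nonzero reward is 1 on acceptance.

From the initial state of a formula, a $1/3$-optimal policy has expected reward at least $2/3$ if the formula is true, and at most $1/3$ otherwise. Simulating the policy $O(n)$ times and fixing the random bits gives the required circuit. □

As a result, Corollary 1 does not extend to quasi-polynomial size for a logarithmic number of controlled variables, unless PSPACE has circuits of quasi-polynomial size.

Approximation is needed even with one controlled variable. Let the exogenous state contain a formula over $n$ variables, and let the first step draw a random assignment to them. In the same step, the agent chooses between two positions. One of them then pays 1 if the assignment satisfies the formula, and the other pays $1/2-2^{-n-1}$. The optimal choice tells whether at least half of the assignments are models. Exactly optimal policies of quasi-polynomial size would therefore give circuits of quasi-polynomial size for PP.

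## 9. Conclusions

When only a bounded number of variables is controlled, near-optimal policies have quasi-polynomial size, however complex the rest of the domain is. The reason is that the $T$ nested expectations of the Bellman equation can be replaced by $(\log N)^{O(m)}$ nested expectations along paths. The result applies both to storing a whole policy and to choosing each action when its state is reached.

The bound is not a practical one, and no attempt has been made to optimize its exponent. Two questions remain open. The first is whether polynomial size can be achieved for every fixed $m$. The second is the true dependence on $m$: the bound of Theorem 7 is doubly exponential in $m$, while Theorem 8 gives $2^{m^{\Omega(1)}}$ if PSPACE requires circuits of size $2^{n^{\Omega(1)}}$.

Let us now compare these results with earlier ones. In the constructions of Liberatore (2004), the actions affect an unbounded number of variables. The sparse sampling algorithm of Kearns et al. (2002) needs no restriction of this kind, but its cost is exponential in the horizon. Sinclair et al. (2023) study MDPs with exogenous inputs through planning in hindsight. Their guarantee includes a bias term that depends on the problem.

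Goldberg and Chen (2018) removed the exponential dependence on the horizon for optimal stopping, where the agent makes a single irreversible decision. For payoffs in $[0,1]$, their algorithm uses $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ simulations. For that problem and fixed $\varepsilon$, this is better than Theorem 7. Theorem 7 allows arbitrarily many decisions, and remains quasi-polynomial when $\varepsilon$ is inverse polynomial.

Cetin, Chen, and Goldberg (2025) treat online packing linear programs with arbitrarily correlated inputs. They obtain an error of $\varepsilon T$ with a number of simulations per decision that is independent of $T$ and exponential in a power of $1/\varepsilon$. Their controlled state may be large, and their method relies on the packing structure. Neither result implies the other.

Some ingredients of the proof come from earlier work. Running all policies on the same noise is the scenario method of Ng and Jordan (2000). Theorem 1 is a form of the local simulation of parallel algorithms (Parnas & Ron, 2007), and a similar recursive evaluation on a tree of histories is used by Cetin et al. (2025). Multiplicative price updates are standard in parallel algorithms for packing problems (Luby & Nisan, 1993). The iterative improvement of upper solutions was used for optimal stopping by Chen and Glasserman (2007). What is added here is the reduction of the width by means of a guide, together with the construction of guides with few breaks, which allows the reduction to be iterated.
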